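# Optimal Context-Stable Recourse for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner changes its decision rule whenever its demonstrations change, so advice that works under today's context may fail under tomorrow's. We ask how cheap recourse can be if it must survive such changes, and how many examples are needed to find it. Call a recourse policy $\alpha$-stable if every predictor of error at most $\varepsilon$ in a given class rejects the advice of at most an $\alpha$ fraction of applicants. For every class of VC dimension $v$, we learn a single policy from $\widetilde O(v/\varepsilon)$ labeled examples and $\widetilde O(v/\alpha)$ unlabeled applicants. For a chosen $\tau\ge\alpha$, with high probability this policy is $\tau$-stable, and no $\alpha$-stable policy offers cheaper recourse to more than about an $\alpha/(2\tau)$ fraction of applicants. The distributions, costs, actionability constraints and competing policies are unrestricted. The ratio $\alpha/(2\tau)$ is optimal, including its constant, even with unlimited data. Finite VC dimension is necessary, and the worst-case number of labeled examples is $\Theta((v/\varepsilon)\log(1/\varepsilon))$. It follows that, with polynomially more data, one method is at least as cheap for most applicants as every reliable recourse method, on every distribution.

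## 1 Introduction

Automated models decide who receives a loan, an interview or a place in a treatment program. A person who is turned down can reasonably ask what she would have to change. Algorithmic recourse answers with a feasible, inexpensive modification of her features that the model accepts (Wachter et al., 2017; Ustun et al., 2019). Acting on this advice takes time, and it helps only if it is still accepted when she returns.

This is a particular concern for tabular models based on in-context learning (ICL), such as TabPFN and TabICL (Hollmann et al., 2025; Qu et al., 2025). Their decision rule is determined by labeled examples supplied at inference time. Resampling, extending or reordering these examples can produce a new rule, even though the weights never change.

Dong et al. (2026) introduced recourse for ICL and asked whether it is stable across contexts. For single-layer linear self-attention on Gaussian data, they bound its cost and show that it approaches classical recourse as the training and test contexts grow. Their theory leaves open whether advice issued under one context is accepted under another. The usual remedy for model change is to require that each recommendation be accepted by all plausible models (Upadhyay et al., 2021; Turbal et al., 2025). This requirement can deny recourse to everyone, even for linear models with unlimited data.

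We exchange the quantifiers and require that every accurate predictor accept the advice given to most applicants. Under this definition, the safety of one person's advice depends on what everyone else is told. Recourse becomes the problem of learning a whole policy. The space of policies has unbounded capacity, and recommended points need not resemble any observed example. We show that the problem can nevertheless be solved essentially as well as if all distributions were known, with a sample size governed by the capacity of the predictors alone.

The contributions are the following.

- **A general theorem on stable recourse.** For every VC class, we learn one policy that is stable under all accurate predictors and is rarely undercut by any stable policy. Both guarantees hold against predictors and policies chosen after ours is published (Theorem 4.2).
- **Optimality among all methods.** The learned policy competes, applicant by applicant, with every reliable recourse method. We also obtain stability across contexts for black-box ICL and a comparison with classical recourse beyond the linear Gaussian model (Corollaries 4.4–4.6).
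- **Lower bounds.** The trade-off between stability and cost is sharp, the labeled sample size is optimal in the worst case, and both finite VC dimension and access to other applicants are necessary (Theorems 4.7 and 4.8).

## 2 Related Work

**Algorithmic Recourse.** Robust recourse is usually computed for one applicant at a time. Upadhyay et al. (2021) protect against bounded parameter shifts, and Turbal et al. (2025) against an ellipsoidal approximation of the set of accurate models. Jabbari (2026) solves a zero-sum game between one applicant and a finite set of competing models. Hamman et al. (2023) give probabilistic guarantees under assumptions on how the model changes. Our benchmark contains every policy whose advice is accepted by all accurate models, and it can be much stronger (Proposition 4.1).

**Transductive Learning.** The closest statistical work concerns abstention under distribution shift (Goldwasser et al., 2020; Kalai and Kanade, 2021). Kalai and Kanade minimize the worst-case loss over a version space on a batch of test points, and they handle a new point by inserting it into the batch. We borrow both ideas. Their choice is between predicting and abstaining at a fixed cost, and their guarantee for new points bounds expected loss. We allow arbitrary sets of actions, compare costs for individual applicants, and obtain high-probability guarantees that are uniform over predictors and competing policies. Joshi et al. (2025) also avoid restricting the policy class. They compete with one observed demonstrator, using a number of samples logarithmic in the size of a finite reward class.

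**Prices and Aggregation.** Giving agents random budgets to handle ordinal preferences comes from social choice; see Song et al. (2025), who build on earlier work of Nguyen and Song. Our comparison between policies resembles their notion of an undominated outcome. We compute prices by multiplicative weights (Freund and Schapire, 1999) and use a subsampling form of bagging (Breiman, 1996; Larsen, 2023). The additional work lies in Lemmas A.4 and A.6, which turn a solution for one batch into a policy with both uniform guarantees.

## 3 Preliminaries

Let $\mathcal Z$ be a space of feature profiles. Let $\mathcal H$ be a class of predictors $h:\mathcal Z\to\{0,1\}$ with VC dimension $v\ge1$, where $1$ is the favorable outcome. In a multi-class task, $h$ indicates whether the target class is predicted. Labeled examples follow a distribution $D$ on $\mathcal Z\times\{0,1\}$ with marginal $D_{\mathcal Z}$. The accurate predictors are
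$$\mathcal H_\varepsilon=\{h\in\mathcal H:\Pr\nolimits_{(z,y)\sim D}[h(z)\ne y]\le\varepsilon\}.$$
A task is *realizable* if $y=f(z)$ for some $f\in\mathcal H$. We assume this only where stated. We adopt the usual measurability conventions of VC theory, and a supremum over no predictors is zero.

**Algorithmic Recourse.** Applicants $x$ follow a distribution $P$, for example the distribution of rejected profiles. No relation between $P$ and $D$ is required. Each applicant has a finite menu $\Omega(x)\subseteq\mathcal Z$ of reachable profiles. Menus can encode immutability, monotonicity, sparsity and causal constraints. Their size does not enter our sample bounds, so continuous features may be discretized as finely as desired.

Every applicant also has the option $\bot$, meaning that no advice is given. Since $\bot$ breaks no promise, we set $h(\bot)=1$ for all $h$. Costs $c(x,z)$ are arbitrary real numbers, and typically $\bot$ is the most expensive option. A *policy* $\pi$ assigns to each $x$ a distribution $\pi(x)$ on $\Omega(x)\cup\{\bot\}$.

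**In-context Learning.** An ICL model maps a context $\mathcal C$ of labeled examples to a predictor $f_{\mathcal C}$. We take $\mathcal H$ to contain the predictors that admissible contexts can induce.

## 4 Theoretical Analysis

We first define stability and show why existing notions are insufficient. We then state the main theorem, its consequences and the lower bounds. Section 5 gives the method, and Appendix A contains all proofs.

### 4.1 Problem Setup

**Stability.** Define
$$\rho(\pi,h)=\Pr_{x\sim P,\;z\sim\pi(x)}[h(z)=0],\qquad \rho_\varepsilon(\pi)=\sup_{h\in\mathcal H_\varepsilon}\rho(\pi,h).$$
A policy is *$(\varepsilon,\alpha)$-stable* if $\rho_\varepsilon(\pi)\le\alpha$.

**Objective.** Costs of different people need not be comparable, so we compare policies for each applicant separately. The rate at which $\pi$ *undercuts* $\pi'$ is
$$U(\pi,\pi')=\Pr[c(x,z)<c(x,z')],$$
where $x\sim P$, and $z\sim\pi(x)$ and $z'\sim\pi'(x)$ are independent given $x$. If costs lie in $[0,1]$, the average cost of $\pi'$ exceeds that of $\pi$ by at most $U(\pi,\pi')$.

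**Data.** A method knows $\mathcal H$, the menus and the costs. It receives a context of $M$ independent examples from $D$ and an independent pool of $N$ unlabeled applicants drawn independently from $P$. It sees no examples of successful recourse.

### 4.2 Feasibility of Stable Recourse

**Proposition 4.1.** *There is a realizable task for halfspaces in $\mathbb R^3$ in which:*

1. *the true rule rejects every applicant's cheapest recourse against a certain zero-error predictor;*
2. *no applicant has an action that all zero-error predictors accept;*
3. *some policy gives everyone advice that the true rule accepts, and is $(\varepsilon,2\varepsilon)$-stable for every $\varepsilon$.*

Thus optimizing against one accurate predictor can fail for everyone, and so can protecting each applicant against all of them. The second failure also occurs in selective classification (Kalai and Kanade, 2021).

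### 4.3 Upper Bound for Optimal Stable Recourse

**Theorem 4.2 (Main theorem).** *There is an absolute constant $K$ with the following property. Let $\gamma\in(0,1]$, $\varepsilon,\delta\in(0,\frac12]$ and $0<\alpha\le\tau\le\frac12$. Suppose*
$$M\ge K\,\frac{v\ln(1/\varepsilon)+\ln(1/\delta)}{\gamma^2\varepsilon},\qquad N\ge K\,\frac{v}{\gamma^4\alpha}\ln^2\frac1{\gamma\alpha\delta}.$$
*For all $D$, $P$, menus and costs, with probability at least $1-\delta$ over the context and the pool, the policy $\hat\pi$ of Section 5 satisfies both of the following.*

*(a) It is $(\varepsilon,\tau)$-stable.*

*(b) Simultaneously for every policy $\pi$,*
$$U(\pi,\hat\pi)\le(1+\gamma)\,\frac{\max\{\alpha,\ \rho_{(1+\gamma)\varepsilon}(\pi)\}}{2\tau}.$$

**Remark 4.3.** (1) The competitor in (b) may be designed with full knowledge of $D$, $P$ and $\hat\pi$. (2) Nothing is assumed about how well the data cover the recommended points. (3) For $\tau=\alpha$, the theorem says, up to the slack $\gamma$, that no equally stable policy is cheaper for a majority of applicants. For $\tau=50\alpha$, no $\alpha$-stable policy is cheaper for more than about one percent of them.

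**Corollary 4.4 (Stability across contexts).** *On the event of Theorem 4.2, every admissible context whose predictor has error at most $\varepsilon$ rejects the advice of at most a $\tau$ fraction of applicants. This includes contexts chosen after inspecting $\hat\pi$. One can take:*

- *$v\le d$ for the sign of the linear self-attention predictor of Dong et al. (2026) on $d$ features, under any data distribution;*
- *$v\le m\log_2R$ for any ICL model with deterministic decoding whose contexts are sequences of $m$ rows from a table of $R$ rows fixed in advance.*

The second case covers every ordering and class balance, with no assumption on the architecture.

**Corollary 4.5 (Comparison with classical recourse).** *Let the task be realizable by $f$. Let $\pi$ be a policy with $\rho(\pi,f)=0$, and let $\nu$ be the law of its advice restricted to $\mathcal Z$. Fix $\beta,\tau\in(0,\frac12]$.*

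*If $\nu\le\kappa D_{\mathcal Z}$ for some $\kappa\ge1$, then $M,N=\widetilde O(\kappa v/(\beta\tau))$ suffice to obtain, with probability $1-\delta$,*
$$\rho(\hat\pi,f)\le\tau\quad\text{and}\quad U(\pi,\hat\pi)\le\beta .$$
*If $\nu$ is merely absolutely continuous with respect to $D_{\mathcal Z}$, Theorem 4.2 gives the same conclusion for all sufficiently small $\varepsilon$.*

For example, suppose that $D_{\mathcal Z}$ has a positive density on $\mathbb R^d$, that $P$ has a density, and that menus consist of shifts from a fixed countable set. Then $\pi$ may be the classical minimum-cost recourse against $f$ itself.

One may ask whether a good method could gain by ignoring stability. The next result shows that reliable methods are automatically stable. Call a method *$\alpha$-reliable* if, on every realizable task, the true rule rejects its advice with probability at most $\alpha$. The probability is over its examples, its randomness and the applicant.

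**Corollary 4.6 (Optimality among all methods).** *Let $0<\alpha\le\tau\le\frac12$ and $m\ge1$. With $M=\widetilde O(vm/\alpha)$ and $N=\widetilde O(v/\alpha)$, the following holds with probability $1-\delta$ on every realizable task. We have $\rho(\hat\pi,f)\le\tau$, and every $\alpha$-reliable method that uses $m$ labeled examples of its own undercuts $\hat\pi$ with probability at most $2\alpha/\tau$. This includes methods that know $P$ and $D_{\mathcal Z}$.*

### 4.4 Lower Bounds

**Theorem 4.7 (The trade-off is sharp).** *Let $1/\tau\ge2$ be an integer and $\alpha\le\tau$. There is an instance with $v=1$, in which all predictors have zero error, where some $\alpha$-stable policy undercuts every $\tau$-stable policy at rate at least $(1-\tau)\alpha/(2\tau)$.*

For sample lower bounds we ask for less than Theorem 4.2 provides. Call a method *$\varepsilon$-adequate* if, on every realizable instance,
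$$\mathbb E\,\rho(\hat\pi,f)\le\tfrac1{10},\qquad \mathbb E\,U(\pi,\hat\pi)\le\tfrac1{10}\quad\text{for every }(\varepsilon,\tfrac1{100})\text{-stable }\pi .$$
Theorem 4.2 gives such a method with accuracy parameter $\varepsilon/2$, $\gamma=\frac14$, $\tau=0.09$ and $\alpha=\delta=0.01$.

**Theorem 4.8 (Sample lower bounds).** *Let $\varepsilon\le1/1600$.*

*(a) For every class that shatters $v\ge2$ points, an $\varepsilon$-adequate method needs $M>(v-1)/(200\varepsilon)$, even if it knows $P$.*

*(b) For every $v\ge1$, some class of VC dimension $v$ requires $M=\Omega((v/\varepsilon)\log(1/\varepsilon))$, even if $P$ is known.*

*(c) For every $v\ge1$ and $\tau\le1/16$, there are a class of VC dimension $v$ and a known $D$ with the following property. If, for all $P$, a method has $\mathbb E\rho_0(\hat\pi)\le\tau$ and $\mathbb E\,U(\pi,\hat\pi)\le\frac14$ for every $(1,0)$-stable $\pi$, then $N\ge3v/(64\tau)$.*

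### 4.5 Discussions

Optimal stable recourse is therefore learnable, with distribution-free sample bounds, exactly when prediction is. In the worst case it takes $\Theta((v/\varepsilon)\log(1/\varepsilon))$ labeled examples, against $\Theta(v/\varepsilon)$ for prediction (Hanneke, 2016). Theorem 4.8(c) shows that it cannot be computed from one applicant's data alone, however many labeled examples are available.

Two questions remain open. First, the pool size is determined up to logarithms only when $\tau/\alpha$ is bounded. In general our bounds are $\Omega(v/\tau)$ and $\widetilde O(v/\alpha)$. Second, the result is statistical. The method takes polynomial time for explicitly listed menus and predictors, but for a general class it can take time exponential in $v$.

## 5 Method

We now describe **Cohort-Priced Recourse for In-Context Learning (CPR-ICL)**, which produces the policy of Theorem 4.2.

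### 5.1 Challenges & Motivations

Three obstacles shape the method. Applicants share a limited tolerance for rejection under each predictor, so their choices must be coordinated. The resulting policy can depend on its sample in an arbitrary way, so a predictor chosen afterwards might exploit it. Finally, competing policies have unbounded capacity, so no union bound over them is available. We address these obstacles by pricing, bagging and trimming, respectively.

### 5.2 Cohort-Priced Recourse for In-Context Learning (CPR-ICL)

**Parameters.** With $K_0$ the constant of Lemma A.1, set
$$\eta=\frac1{\lceil20/\gamma\rceil},\quad t=(1-6\eta)\tau,\quad \zeta=\frac{\eta\alpha\delta}3,\quad n=\left\lceil K_0\frac{v\ln(1/\alpha)+\ln(1/\zeta)}{\eta^2\alpha}\right\rceil .$$
Let $k$ be the least multiple of $1/\eta$ with $2e^{-2k\eta^2}\le\zeta$. We use $k(2n-1)$ applicants from the pool, which is within the bound of Theorem 4.2.

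**Plausible Predictors.** Let $V$ consist of the $h\in\mathcal H$ whose empirical error on the context is at most $(1+\eta)\varepsilon$. This is the only use of the context's labels.

**Pricing a Cohort.** A cohort is a tuple $W=(x_1,\dots,x_n)$ of applicants. Identify predictors in $V$ that agree on $\bigcup_i\Omega(x_i)$, and let $Q$ be the finite number of distinct predictors that remain. A distribution $\lambda$ on them gives each option the price
$$p_\lambda(z)=\Pr_{h\sim\lambda}[h(z)=0].$$
An applicant draws a budget $B$ uniformly from $[0,2t]$ and takes her lowest-cost option of price at most $B$. Ties are broken by a fixed order on her options. The option $\bot$ has price zero, so a choice always exists. Write $\sigma_\lambda(x)$ for the law of her choice.

Start with weights $w_1(h)=1$. For $s=1,\dots,T$, where $T=\lceil\ln(2Q)/(\eta^2t)\rceil$, let $\lambda_s\propto w_s$ and compute
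$$\ell_s(h)=\frac1n\sum_{i=1}^n\sigma_{\lambda_s}(x_i)\{h=0\},\qquad w_{s+1}(h)=w_s(h)\bigl(1+\eta\,\ell_s(h)\bigr).$$
Predictors that reject many members gain weight, which raises the price of the actions they reject. Define $\sigma_W(x_i)=\frac1T\sum_s\sigma_{\lambda_s}(x_i)$. This does not depend on the order of $W$. If $V$ is empty, everyone simply receives her lowest-cost option.

**Bagging.** A tuple $S$ of $n-1$ applicants defines a policy that adds the new applicant to the cohort:
$$\pi_S(x)=\sigma_{(S,x)}(x).$$
Split the pool into disjoint groups $G_1,\dots,G_k$ of size $2n-1$. For a group $G$, let $\pi_G$ be the average of $\pi_S$ over all choices of $n-1$ of its members.

**Trimming.** To advise $x$, draw $z^j\sim\pi_{G_j}(x)$ independently for $j=1,\dots,k$. Discard the $\eta k$ most expensive draws and return a uniformly random one of the rest. This defines $\hat\pi(x)$.

**Computation.** Each recommendation requires pricing $k$ sampled cohorts. If menus have at most $L$ elements, Sauer's lemma gives $Q\le\min\{|\mathcal H|,(nL+1)^v\}$. Given the predictors' labels on the menus, the running time is polynomial in $N$, $L$ and $Q$. For a finite bank of ICL contexts, the method needs only predicted labels.

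## 6 Conclusion

Recourse that survives a change of context can be learned with nearly the amount of data needed for prediction. The learned policy attains the best possible worst-case trade-off between stability and individual cost, without assumptions on distributions or costs. Achieving this requires coordinating advice across applicants. Efficient implementations for structured model classes, and an empirical evaluation, are left for future work.

## A Omitted Proofs

### A.1 Proof of Proposition 4.1

Let profiles be $(u,u^2,s)$, with $u$ uniform on $[0,1]$ and $s$ independently uniform on $\{0,1\}$. The true rule is $f(z)=\mathbf 1[z_3\ge1]$. Applicants are the profiles with $s=0$. Each may raise $s$ to $\frac12$ or to $1$, at cost equal to the new value, and $\bot$ costs $2$.

The predictor $\mathbf 1[z_3\ge\frac12]$ has zero error. The cheapest recourse against it is $s=\frac12$, which $f$ rejects. This proves the first claim.

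For an applicant with first coordinate $u$, consider the halfspace
$$h_u(z)=\mathbf 1[z_2-2uz_1+u^2+2(z_3-1)>0].$$
At $(u',u'^2,s)$ its score is $(u'-u)^2+2(s-1)$. It therefore agrees with $f$ almost surely, yet rejects both of this applicant's actions. This proves the second claim.

Finally, $f$ accepts the advice "set $s=1$", and the law of this advice is at most $2D_{\mathcal Z}$. A predictor of error at most $\varepsilon$ rejects it with probability at most $2\varepsilon$. ∎

### A.2 Proof of Theorem 4.2

We use two published results.

**Lemma A.1 (Li et al., 2001; Har-Peled and Sharir, 2011).** *There is an absolute constant $K_0\ge1$ such that the following holds. Let $\mathcal R$ be a family of sets of VC dimension at most $v$, let $\mu$ be a distribution, and let $p,q,\eta\in(0,\frac12]$. Let $\hat\mu$ be the empirical measure of at least $K_0(v\ln(1/p)+\ln(1/q))/(\eta^2p)$ independent samples. With probability at least $1-q$,*
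$$|\hat\mu(R)-\mu(R)|\le\eta\max\{\mu(R),p\}\qquad\text{for all }R\in\mathcal R .$$

**Lemma A.2 (Massart, 1990).** *Let $F(a)=\Pr[Y>a]$ for a real random variable $Y$, and let $\hat F$ be its empirical version from $k$ independent samples. Then $\Pr[\sup_a|\hat F(a)-F(a)|>\eta]\le2e^{-2k\eta^2}$.*

In the next four lemmas, the context, and hence $V$, is fixed. Write $\rho_V(\pi)=\sup_{h\in V}\rho(\pi,h)$.

**Lemma A.3 (One cohort).** *For every cohort $W$ and every $h\in V$,*
$$\frac1n\sum_i\sigma_W(x_i)\{h=0\}\le(1+\eta)^2t. \tag{1}$$
*For all options $z_i\in\Omega(x_i)\cup\{\bot\}$,*
$$\frac1n\sum_i\sigma_W(x_i)\{z:c(x_i,z)>c(x_i,z_i)\}\le\frac1{2t}\,\sup_{h\in V}\frac1n\sum_i\mathbf 1[h(z_i)=0]. \tag{2}$$

*Proof.* Both statements are immediate if $V$ is empty. Otherwise, $\mathbb E_{h\sim\lambda_s}\ell_s(h)$ is the average expected price paid in round $s$. It is at most $\mathbb EB=t$. The total weight therefore grows by a factor of at most $e^{\eta t}$ in each round. Since $1+\eta\ell\ge(1+\eta)^\ell$ for $\ell\in[0,1]$,
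$$\ln(1+\eta)\sum_s\ell_s(h)\le\ln w_{T+1}(h)\le\ln Q+\eta tT\le\eta(1+\eta)tT .$$
Using $\ln(1+\eta)\ge\eta/(1+\eta)$ gives (1).

In round $s$, applicant $i$ chooses an option costlier than $z_i$ only if $B<p_{\lambda_s}(z_i)$. This has probability at most $p_{\lambda_s}(z_i)/(2t)$. Moreover,
$$\frac1n\sum_ip_{\lambda_s}(z_i)=\mathbb E_{h\sim\lambda_s}\frac1n\sum_i\mathbf 1[h(z_i)=0].$$
Bound the expectation by the supremum and average over $s$ to obtain (2). ∎

The next lemma transfers (1) to the population. It counts the same terms in two ways: as held-out tests of a fixed policy, and as members of a balanced cohort.

**Lemma A.4 (Bagging).** *For $G\sim P^{2n-1}$, there is a random variable $\Delta_G\ge0$ with $\mathbb E\Delta_G\le\zeta$ such that*
$$(1-\eta)\,\rho_V(\pi_G)\le(1+\eta)^2t+\eta\alpha+\Delta_G .$$

*Proof.* Write $G=(x_1,\dots,x_{2n-1})$. For an index set $I$ of size $n-1$, let $\pi_I$ be the policy defined by $(x_i)_{i\in I}$. Put
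$$L_I(h)=\frac1n\sum_{i\notin I}\pi_I(x_i)\{h=0\},\qquad \Delta_I=\sup_{h\in V}\bigl[(1-\eta)\rho(\pi_I,h)-\eta\alpha-L_I(h)\bigr]_+ .$$

Condition on $(x_i)_{i\in I}$, and draw $z_i\sim\pi_I(x_i)$ independently for the $n$ indices $i\notin I$. These are independent samples from the law of the advice of $\pi_I$. Apply Lemma A.1 to the sets $\{h=0\}$, with $p=\alpha$ and $q=\zeta$. With probability at least $1-\zeta$,
$$\frac1n\sum_{i\notin I}\mathbf 1[h(z_i)=0]\ge(1-\eta)\rho(\pi_I,h)-\eta\alpha\qquad\text{for all }h\in V .$$
Let $\widetilde\Delta_I$ be defined as $\Delta_I$, with the left side above in place of $L_I(h)$. It vanishes on this event and is always at most $1$. Since $L_I(h)$ is the conditional expectation of that left side given $G$, Jensen's inequality gives $\Delta_I\le\mathbb E[\widetilde\Delta_I\mid G]$. Hence $\mathbb E\Delta_I\le\zeta$. Let $\Delta_G$ be the average of $\Delta_I$ over $I$.

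The map $(I,i)\mapsto(I\cup\{i\},i)$ is a bijection from pairs with $i\notin I$ to pairs $(J,i)$ with $|J|=n$ and $i\in J$. Let $W_J=(x_j)_{j\in J}$. Since pricing ignores the order of a cohort, $\pi_I(x_i)=\sigma_{W_J}(x_i)$. For every $h\in V$, (1) therefore gives
$$\operatorname*{avg}_I L_I(h)=\operatorname*{avg}_J\ \frac1n\sum_{i\in J}\sigma_{W_J}(x_i)\{h=0\}\le(1+\eta)^2t .$$
Finally, average the inequality $(1-\eta)\rho(\pi_I,h)\le L_I(h)+\eta\alpha+\Delta_I$ over $I$, and take the supremum over $h$. ∎

For the cost analysis, define the ideal policy
$$\bar\pi(x)=\mathbb E_{S\sim P^{n-1}}\pi_S(x)=\mathbb E_G\,\pi_G(x).$$
The method cannot compute $\bar\pi$, but $\bar\pi$ does not depend on the pool.

**Lemma A.5 (The ideal policy).** *For every policy $\pi$,*
$$U(\pi,\bar\pi)\le(1+2\eta)\,\frac{\max\{\alpha,\rho_V(\pi)\}}{2t}.$$

*Proof.* Let $\alpha'=\max\{\alpha,\rho_V(\pi)\}$. Draw $n$ independent pairs $(x_i,z_i)$ with $x_i\sim P$ and $z_i\sim\pi(x_i)$, and take expectations in (2).

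For each $i$, the other $n-1$ applicants are independent of $(x_i,z_i)$. Each summand on the left therefore has expectation $U(\pi,\bar\pi)$.

By Lemma A.1, the supremum on the right is at most $(1+\eta)\alpha'$ with probability at least $1-\zeta$. Its expectation is thus at most $(1+\eta)\alpha'+\zeta\le(1+2\eta)\alpha'$. ∎

It remains to replace $\bar\pi$ by $\hat\pi$ for all competitors at once. For a fixed applicant, a competitor matters only through the cost it offers. It is therefore enough to control a one-dimensional distribution for each applicant.

**Lemma A.6 (Trimming).** *There is a function $b\ge0$ of the pool with $\mathbb Eb\le\zeta$ such that, for all policies $\pi$ and predictors $h$,*
$$U(\pi,\hat\pi)\le\frac{U(\pi,\bar\pi)}{1-\eta}+b,\qquad \rho(\hat\pi,h)\le\frac1{(1-\eta)k}\sum_{j=1}^k\rho(\pi_{G_j},h).$$

*Proof.* Given the draws $z^1,\dots,z^k$, each is returned with probability at most $1/((1-\eta)k)$. This proves the second inequality.

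Fix $x$. Over the randomness of both the pool and the draws, $z^1,\dots,z^k$ are independent with law $\bar\pi(x)$. Let
$$F_x(a)=\bar\pi(x)\{z:c(x,z)>a\},$$
and let $\hat F_x$ be its empirical version from these draws. Let $b(x)$ be the probability, given the pool, that $\sup_a(\hat F_x(a)-F_x(a))>\eta$. Set $b=\mathbb E_{x\sim P}\,b(x)$. Lemma A.2 gives $\mathbb Eb\le\zeta$.

After trimming, the fraction of the remaining draws whose cost exceeds $a$ is exactly $[\hat F_x(a)-\eta]_+/(1-\eta)$. Outside the exceptional event, this is at most $F_x(a)/(1-\eta)$. Consequently, for every pool, every $x$ and every $a$,
$$\hat\pi(x)\{z:c(x,z)>a\}\le\frac{F_x(a)}{1-\eta}+b(x).$$
Substitute $a=c(x,z')$ and integrate over $x\sim P$ and $z'\sim\pi(x)$. The quantity $b$ does not depend on $\pi$. ∎

*Proof of Theorem 4.2.* Apply Lemma A.1 to the error sets $\{(z,y):h(z)\ne y\}$, which have VC dimension $v$, with $p=\varepsilon$ and $q=\delta/3$. Since $(1+\eta)/(1-\eta)\le1+\gamma$, with probability at least $1-\delta/3$ we have
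$$\mathcal H_\varepsilon\subseteq V\subseteq\mathcal H_{(1+\gamma)\varepsilon}. \tag{3}$$

Condition on the context. By Markov's inequality, each of the bounds $\frac1k\sum_j\Delta_{G_j}\le\eta\alpha$ and $b\le\eta\alpha$ fails with probability at most $\zeta/(\eta\alpha)=\delta/3$. Suppose that these two bounds and (3) hold.

For (a), Lemmas A.4 and A.6, together with $\alpha\le\tau$, give
$$\rho_\varepsilon(\hat\pi)\le\rho_V(\hat\pi)\le\frac{(1+\eta)^2(1-6\eta)+2\eta}{(1-\eta)^2}\,\tau\le\tau .$$
The last step holds because the numerator equals $1-2\eta-11\eta^2-6\eta^3$.

For (b), let $\alpha'=\max\{\alpha,\rho_{(1+\gamma)\varepsilon}(\pi)\}$. By (3), $\rho_V(\pi)\le\alpha'$. Lemmas A.5 and A.6, together with $2t\le1$, give
$$U(\pi,\hat\pi)\le\frac{(1+2\eta)\alpha'}{2t(1-\eta)}+\eta\alpha\le\frac{1+3\eta}{(1-\eta)(1-6\eta)}\cdot\frac{\alpha'}{2\tau}.$$
Since $\eta\le\gamma/20$, the first factor is at most $(1+3\eta)/(1-7\eta)\le1+\gamma$. ∎

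### A.3 Proofs of Corollaries 4.4–4.6

*Corollary 4.4.* The guarantee restates Theorem 4.2(a). In the model of Dong et al. (2026), the score under any fixed context is a linear function of the query. Its sign is a homogeneous halfspace, and these have VC dimension $d$. In the second case, $|\mathcal H|\le R^m$. ∎

*Corollary 4.5.* Since $f$ accepts the advice of $\pi$, we have $\rho(\pi,h)=\nu\{h\ne f\}$. If $\nu\le\kappa D_{\mathcal Z}$, then $\rho_{2\varepsilon}(\pi)\le2\kappa\varepsilon$. Apply Theorem 4.2 with $\gamma=1$, $\alpha=\beta\tau$ and $\varepsilon=\alpha/(2\kappa)$, noting that $f\in\mathcal H_\varepsilon$.

If $\nu$ is absolutely continuous, then $\sup\{\nu(E):D_{\mathcal Z}(E)\le2\varepsilon\}\to0$ as $\varepsilon\to0$. Hence $\rho_{2\varepsilon}(\pi)\le\alpha$ for all small $\varepsilon$, and the same argument applies. ∎

*Corollary 4.6.* Let $A$ be an $\alpha$-reliable method. Let $\pi_A(x)$ be the law of its advice to $x$ on the given task, averaged over its $m$ examples and its other randomness.

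Fix $h\in\mathcal H_{2\varepsilon}$. Draw $m$ points from $D_{\mathcal Z}$, and label them once by $f$ and once by $h$. The two samples coincide with probability at least $1-2m\varepsilon$. On the task labeled by $h$, reliability says that $h$ rejects the advice with probability at most $\alpha$. Hence
$$\rho(\pi_A,h)\le\alpha+2m\varepsilon .$$

Take $\varepsilon=\alpha/(2m)$ and $\gamma=1$. Then $\rho_{2\varepsilon}(\pi_A)\le2\alpha$ for every such $A$, and Theorem 4.2 gives both conclusions. ∎

### A.4 Proof of Theorem 4.7

Let $r=1/\tau$ and $\mathcal Z=\{*,z_1,\dots,z_r\}$. For $j=1,\dots,r$, predictor $h_j$ rejects only $z_j$. Let $D$ be the point mass at $(*,1)$, so that all predictors have zero error. Every applicant has menu $\{z_1,\dots,z_r\}$, where $z_j$ costs $j$ and $\bot$ costs $r+1$.

A $\tau$-stable policy $\pi'$ recommends each $z_j$ with probability at most $\tau$. Its cost therefore exceeds $j$ with probability at least $1-j\tau$. Let $\pi$ recommend each $z_j$ with probability $\alpha$, and $\bot$ otherwise. Then $\pi$ is $\alpha$-stable, and
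$$U(\pi,\pi')\ge\alpha\sum_{j=1}^r\Bigl(1-\frac jr\Bigr)=\frac{\alpha(r-1)}2=(1-\tau)\frac{\alpha}{2\tau}. \qquad ∎$$

### A.5 Proof of Theorem 4.8

In all three parts, each applicant has one action, of cost $0$, and $\bot$ costs $1$. Let $\pi_f$ recommend the action exactly when $f$ accepts it. Then $\rho(\hat\pi,f)+U(\pi_f,\hat\pi)$ is the probability that the decision to recommend differs from the true label of the action. Call this the *decision error*. If $\pi_f$ is $(\varepsilon,\frac1{100})$-stable, an $\varepsilon$-adequate method has expected decision error at most $\frac15$.

**(a)** Let $z_0,\dots,z_{v-1}$ be shattered. Give each $z_i$ with $i\ge1$ mass $100\varepsilon/(v-1)$, and give the rest to $z_0$. Choose $f\in\mathcal H$ with uniformly random labels on these points. The applicant's action is uniform on $z_1,\dots,z_{v-1}$.

A predictor of error at most $\varepsilon$ mislabels at most a $\frac1{100}$ fraction of these actions, so $\pi_f$ is $(\varepsilon,\frac1{100})$-stable. If $M\le(v-1)/(200\varepsilon)$, the applicant's action is absent from the context with probability at least $\frac12$. Its label is then a fair coin independent of the method's input. The expected decision error is at least $\frac14>\frac15$.

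**(b)** Let $r=\lfloor1/(100\varepsilon)\rfloor\ge16$. The domain has $v$ disjoint blocks $\{z_i,a_{i1},\dots,a_{ir}\}$. A predictor has one state in $\{0,\dots,r\}$ for each block. State $0$ accepts the whole block, and state $j\ge1$ rejects exactly $z_i$ and $a_{ij}$. The points $z_i$ are shattered, and no two points of one block are, so the VC dimension is $v$.

Choose the states of $f$ independently. Each is $0$ with probability $\frac12$ and is otherwise uniform on $\{1,\dots,r\}$. A labeled example is drawn by choosing a uniform block $i$, and then a uniform point among the $a_{ij}$ that $f$ accepts. The applicant's action is a uniform $z_i$.

A predictor that rejects $z_i$ in a block of true state $0$ errs on mass $1/(vr)$ in that block. Hence $\rho_\varepsilon(\pi_f)\le r\varepsilon\le\frac1{100}$.

Suppose $M\le vr\ln r/16$. The number $m$ of examples in the applicant's block is independent of the states. By Markov's inequality, $m\le r\ln r/4$ with probability at least $\frac34$. Condition on such an $m$. Examples from other blocks carry no information about this block's state.

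Let $Y$ count the unseen points $a_{ij}$ in the block, and let $\mathbb E_0$ denote expectation under state $0$. The likelihood ratio of a nonzero state to state $0$ is
$$\frac Yr\Bigl(\frac r{r-1}\Bigr)^m=\frac Y{\mathbb E_0Y}.$$
We have $\mathbb E_0Y\ge re^{-2m/r}\ge\sqrt r\ge4$. Also $\operatorname{Var}_0Y\le\mathbb E_0Y$, because $(1-2/r)^m\le(1-1/r)^{2m}$. The total variation distance between the two cases is therefore
$$\frac12\,\mathbb E_0\Bigl|\frac Y{\mathbb E_0Y}-1\Bigr|\le\frac1{2\sqrt{\mathbb E_0Y}}\le\frac14 .$$
The expected decision error is at least $\frac34\cdot\frac12\cdot\frac34>\frac15$. An adequate method thus needs $M>vr\ln r/16$.

**(c)** Let $\mathcal Z=[0,1]\cup\{*\}$. Predictors accept $*$ and reject at most $v$ points of $[0,1]$. Let $D$ be the point mass at $(*,1)$, so that all predictors have zero error. Identify each applicant with her action.

Draw $J_1,\dots,J_v$ independently and uniformly from $[0,1]$. Under $P$, an applicant is a uniformly chosen $J_i$ with probability $8\tau$, and is uniform on $[0,1]$ otherwise. The policy that advises exactly the applicants outside $J=\{J_1,\dots,J_v\}$ is $(1,0)$-stable.

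Let $p_{\rm in}$ and $p_{\rm out}$ be the probabilities that the method recommends the action to an applicant inside and outside $J$, averaged over $J$ and the pool. The cost guarantee gives $(1-8\tau)(1-p_{\rm out})\le\frac14$, so $p_{\rm out}\ge\frac12$. Stability against the predictor that rejects $J$ gives $8\tau p_{\rm in}\le\tau$, so $p_{\rm in}\le\frac18$.

By symmetry, $p_{\rm in}$ is the probability of recommending the action to $J_1$. With probability at least $1-8\tau N/v$, no member of the pool is generated from index $1$. Conditional on this event, $J_1$ is uniform and independent of the pool, exactly as a fresh uniform applicant is. Therefore
$$\frac38\le p_{\rm out}-p_{\rm in}\le\frac{8\tau N}v ,$$
which gives $N\ge3v/(64\tau)$. ∎
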